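\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Lw}{\mathcal{L}_{\mathrm{w2s}}}
\newcommand{\vw}{v_{\mathrm{weak}}}

\title{On the Blessing of Scale Invariance: A Short Proof of the\\
Pre-training Bound in Weak-to-Strong Generalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

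\begin{abstract}
Weak-to-strong generalization (W2SG) is the ability of a pre-trained model to
outperform the weak supervisor that fine-tunes it. The main theorem of Yao et
al.\ (arXiv:2605.05710) studies this in a spiked single-index model: projected
stochastic gradient descent, started from the top principal component, stays
near the ground truth and obeys an explicit error bound. We give a short proof.
Error is measured by the distance from the ground truth to the ray through the
iterate. Projection does not change this distance, so each step is analyzed by
expanding a square, and the whole trajectory is controlled by one use of Doob's
inequality. No truncation, coupling or stopping time is needed. The bound also
improves: the $\tilde O(d^{-1/2})$ remainder disappears, and a constant $7$
becomes $2$. Finally, we correct one hypothesis, which rests on a misquoted
formula for the overlap of principal component analysis (PCA). For spike
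strength $\lambda\le1$ we prove the theorem as printed. For $\lambda>1$ the
printed statement is false, and we prove it with the correct overlap.
\end{abstract}

\section{Introduction}

A language model that is more capable than its overseers has to be aligned with
imperfect labels. Burns et al.~\cite{burns} observed that a pre-trained model
fine-tuned on such labels often ends up ahead of the model that produced them,
and named the effect weak-to-strong generalization (W2SG). Yao et
al.~\cite{yao} examined the role of pre-training in a single-index model with
spiked Gaussian inputs, with PCA standing in for pre-training. Their main result
\cite[Theorem~3.5]{yao} says that fine-tuning keeps the student in an
``effective region'' around the ground truth, with an error bound that moves
geometrically from the initial error to a floor.

They identify the confinement of the whole trajectory as a major difficulty.
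Their proof expands the spherical projection in a Taylor series, which requires
small steps. Gaussian gradients are unbounded, so the argument introduces three
stopping times, a truncated and recentered copy of the noise, and an estimate of
the truncation bias. This raises the question we address: how much of that
machinery does the theorem need?

It needs none of it. Let $V(w)$ be the squared distance from the ground truth
$v_*$ to the ray through $w$. Normalizing a vector does not change its ray.
Hence, for a unit vector $w$ with $m=\langle w,v_*\rangle\ge0$,
\[
V\Big(\frac{w-\eta g}{\|w-\eta g\|}\Big)\le\|m(w-\eta g)-v_*\|^2 ,
\]
with equality at $\eta=0$. The right side is a quadratic polynomial in $g$, and
the inequality holds however large $g$ is. Its conditional mean gives the
contraction and its variance controls the noise. The complete proof is
Lemma~\ref{lem:ray} together with
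Appendices~\ref{app:pca}--\ref{app:main}. It uses no lemma of~\cite{yao}.
Beyond textbook probability, its only input is the classical limit of the PCA
overlap, on which~\cite{yao} also relies.

That limit is misquoted in~\cite{yao}, with $\alpha\lambda^2+1$ in place of
$\alpha\lambda^2+\lambda$, and the error enters a hypothesis of the theorem. It
is harmless for $\lambda\le1$. For every $\lambda>1$ we give a counterexample
(Proposition~\ref{prop:false}). We prove the theorem for all $\lambda$ with the
correct constant (Theorem~\ref{thm:main}), and also show what the uncorrected
hypothesis does imply (Corollary~\ref{cor:printed}).

\section{Related Work}

The closest work is~\cite{yao}, which contains the only earlier proof we know
of. We keep its model, its outline of drift plus martingale noise, and its idea
of bounding the curvature at $v_*$ by Gaussian conditioning. Modeling
pre-training by PCA on spiked inputs is due to Jones-McCormick et
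al.~\cite{jones}. Ben Arous et al.~\cite{benarous} analyzed online spherical SGD
in high dimensions with Doob's inequality, treating the normalization error
separately. Geometric reweighting of the noise under one-point convexity appears
in Kleinberg et al.~\cite{kleinberg}, and confinement on a small-noise event in
Mertikopoulos et al.~\cite{mertikopoulos}. Our martingale step is an instance of
these standard ideas. Young~\cite{young} recently studied the same projected
update for non-Gaussian inputs, proving confinement by Bernstein's inequality
and a union bound over excursions.

Our potential is also known. Near $v_*$ it is the squared sine used by
Balsubramani et al.~\cite{bdf} for incremental PCA. They exploit its scale
invariance and prove a one-step inequality with the same linear term as ours.
Their data are bounded, and for the non-tangential Oja update they expand a
quotient and bound the higher-order terms. The component of the target
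orthogonal to the iterate is likewise the measure of progress in Zarifis et
al.~\cite{zarifis}; see also the angle-descent analysis of Wang et
al.~\cite{wang}. Our simplification comes from writing the potential as a
minimum over scalings and reusing the previous minimizer, which handles
unbounded, non-tangential steps without a remainder.

\section{Theoretical Insights}

\subsection{Problem Setting}\label{sec:setting}

We work in the setting of~\cite{yao}. Norms are Euclidean unless marked
otherwise.

\noindent\textbf{Data Distribution.}
Inputs are $x\sim\mathcal N(0,\Sigma)$, where $\Sigma=I_d+\lambda vv^\top$,
$\lambda>0$ and $\|v\|=1$. Put $\Lambda=1+\lambda$, so that
$I_d\preceq\Sigma\preceq\Lambda I_d$. The ground truth is a unit vector $v_*$.
Write $\rho=|\langle v,v_*\rangle|$, $z=v_*^\top x$ and $\sigma_z^2=\E z^2$.

\noindent\textbf{Learning Objectives.}
The weak supervisor is a unit vector $\vw$ whose correlation with $v_*$ is at
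least a positive constant. For a smooth activation $f$, the true and weak losses
are
\[
\cL(w)=\tfrac12\E\big(f(w^\top x)-f(v_*^\top x)\big)^2,\qquad
\Lw(w)=\tfrac12\E\big(f(w^\top x)-f(\vw^\top x)\big)^2 .
\]

\noindent\textbf{Optimization Algorithm.}
Let $\hat v$ be a unit top eigenvector of the empirical covariance of $N$
pre-training inputs. As in~\cite{yao}, $w_0=\pm\hat v$ is oriented so that
$\langle w_0,v_*\rangle\ge0$. Given fresh independent inputs
$x_0,\dots,x_{N-1}$, set
\[
w_{t+1}=\frac{w_t-\eta g_t}{\|w_t-\eta g_t\|},\qquad
g_t=\big(f(w_t^\top x_t)-f(\vw^\top x_t)\big)f'(w_t^\top x_t)\,x_t .
\]
For $d\ge2$ the denominator is almost surely nonzero, because $x_t$ is almost
surely not parallel to $w_t$. Let $\cF_t=\sigma(w_0,x_0,\dots,x_{t-1})$.

\begin{assumption}[Assumption 3.1 of \cite{yao}]\label{as:model}
\leavevmode

\noindent(1) \textbf{Activation}: $\E f'(z)=\E f''(z)=0$, and
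$\mu_0=\min\{\E f'(z)^2,\ \E[f'(z)^2z^2/\sigma_z^2]\}>0$.

\noindent(2) \textbf{Derivatives}: $|f'|\le M_1$, $|f''|\le M_2$ and
$|f'''|\le M_3$.

\noindent(3) \textbf{Bias}: $\|\nabla\Lw(w)-\nabla\cL(w)\|\le\phi$ for unit
vectors $w$.

\noindent(4) \textbf{Scaling}: $\eta=\delta/d>0$ and $N=\alpha d$, with
$d\to\infty$ and $f,\lambda,\rho,\phi,\alpha$ fixed.
\end{assumption}

By (2) we may differentiate under the expectation, so
$\E[g_t\mid\cF_t]=\nabla\Lw(w_t)$. Put $\mu=\mu_0/2$ and $q=1-\delta\mu/d$. As
in \cite[Appendix~B.1]{yao}, $G$ is any constant larger than $4M_1^4\Lambda$.

\noindent\textbf{Effective Region.}
Let $\cR_\theta=\{w:\|w\|=1,\ \langle w,v_*\rangle\ge\theta\}$. The effective
region is $\cR_\tau$ with $\tau=1-\zeta^2/2$, where $\zeta>0$ is any constant
such that
\begin{equation}\label{eq:zeta}
3\sqrt3\,M_1M_2\Lambda^{3/2}\zeta\le\mu,\qquad 2M_1^2\Lambda\zeta\le\mu .
\end{equation}
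This covers the radius fixed in \cite[Appendix~B.3]{yao} for the main theorem.
That radius is the smaller of $\mu/(2M_1^2\Lambda+\mu)$ and the positive root of
$3\sqrt3M_1M_2\Lambda^{3/2}\zeta+\frac32M_1M_3\Lambda^2\zeta^2=\mu$.

\begin{assumption}[Assumption 3.4 of \cite{yao}, as printed]\label{as:pre}
\leavevmode

\noindent(1) \textbf{Spike}: $\alpha\lambda^2>(1+\tau^2)/(1-\tau^2)$.

\noindent(2) \textbf{Alignment}:
$\rho\ge(\tau+\epsilon_0)\sqrt{(\alpha\lambda^2+1)/(\alpha\lambda^2-1)}$ for a
constant $\epsilon_0>0$.

\noindent(3) \textbf{Supervisor}: $\phi\le\mu\sqrt{(1-\tau)/2}$.

\noindent(4) \textbf{Step size}: $\delta\le\mu(1-\tau-\epsilon_d)/(7G)$, where
$0<\epsilon_d=\Theta(d^{-c})$ and $0<c<1/2$.
\end{assumption}

\noindent\textbf{The Claim.}
Theorem 3.5 of~\cite{yao} asserts, under these assumptions, that
$w_0,\dots,w_N\in\cR_\tau$ with high probability, and that after $T\le N$ steps
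\begin{equation}\label{eq:claim}
\E\|w_T-v_*\|^2\le q^T\underbrace{(2-2\tau)}_{D_0}
+(1-q^T)\underbrace{\Big(\frac{7\delta G}{\mu}+\frac{2\phi^2}{\mu^2}\Big)}_{D_\infty}
+\tilde O(d^{-1/2}).
\end{equation}
Conditions (3) and (4) give
$D_\infty\le(1-\tau-\epsilon_d)+(1-\tau)=D_0-\epsilon_d$.

\subsection{The Failure of the Printed Alignment Condition for Large Spikes}

We first locate the starting point. The classical result is the following. If
$d\to\infty$ with $N/d\to\alpha\in(0,\infty)$ and $\alpha\lambda^2>1$, then
\begin{equation}\label{eq:bbp}
|\langle\hat v,v\rangle|\ \longrightarrow\
\beta:=\sqrt{\frac{1-1/(\alpha\lambda^2)}{1+1/(\alpha\lambda)}}
=\sqrt{\frac{\alpha\lambda^2-1}{\alpha\lambda^2+\lambda}}
\qquad\text{in probability.}
\end{equation}
See Paul~\cite{paul} and Benaych-Georges and Nadakuditi
\cite[Sections~2.4 and~3.2]{bgn}. A statement and proof for every $\alpha$ are
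given in \cite[Theorem~2]{jy}.

\begin{lemma}[Proved in Appendix~\ref{app:pca}]\label{lem:pca}
If $\alpha\lambda^2>1$, then $\langle w_0,v_*\rangle\to\rho\beta$ in
probability.
\end{lemma}

Assumption~\ref{as:pre}(2) is meant to put this limit above $\tau$. Its correct
form is therefore
\begin{equation}\label{eq:correct}
\rho\ge(\tau+\epsilon_0)\sqrt{\frac{\alpha\lambda^2+\lambda}{\alpha\lambda^2-1}}
\quad\text{for some }\epsilon_0>0,\qquad\text{that is,}\qquad\rho\beta>\tau .
\end{equation}
For $\lambda\le1$ the printed condition implies \eqref{eq:correct}. For
$\lambda>1$ it does not, and the change cannot be avoided.

\begin{proposition}[Proved in Appendix~\ref{app:false}]\label{prop:false}
Let $\lambda>1$, $v=v_*$ and $f(s)=\sin s-e^{-\Lambda/2}s$. For any
$\tau\in(0,1)$ there are $\alpha,\vw,\phi,\delta$ satisfying
Assumptions~\ref{as:model} and~\ref{as:pre} such that
$\Prob(w_0\in\cR_\tau)\to0$ and \eqref{eq:claim} fails at $T=N$.
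\end{proposition}

\subsection{The Blessing of Scale Invariance}

For $w\ne0$ define
\[
V(w)=\min_{c\ge0}\|cw-v_*\|^2 .
\]
Let $w$ be a unit vector, and write $m=\langle w,v_*\rangle$ and $a=mw-v_*$. If
$m\ge0$ then $V(w)=\|a\|^2=1-m^2$, and otherwise $V(w)=1$. Thus, for
$0<\theta<1$, we have $w\in\cR_\theta$ exactly when $V(w)\le1-\theta^2$.

\begin{lemma}[One step]\label{lem:ray}
If $\|w\|=1$ and $m\ge0$, then for every vector $h\ne w$,
\[
V\Big(\frac{w-h}{\|w-h\|}\Big)\le V(w)-2m\langle a,h\rangle+m^2\|h\|^2 .
\]
\end{lemma}

\begin{proof}
The left side equals $V(w-h)$. The choice $c=m$ bounds it by $\|a-mh\|^2$.
\end{proof}

The linear term tells us which single property of the landscape is needed.

\begin{lemma}[Restoring force; proved in Appendix~\ref{app:force}]\label{lem:force}
Let Assumption~\ref{as:model} and \eqref{eq:zeta} hold. Then
$\sqrt\Lambda\,\zeta\le1/4$, and every unit vector $w$ with
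$\|w-v_*\|\le\sqrt\Lambda\,\zeta$ satisfies
\[
m\langle\nabla\cL(w),a\rangle\ge\mu V(w).
\]
\end{lemma}

The region in this lemma is $\cR_{\tau_-}$ with $\tau_-=1-\Lambda(1-\tau)$. It
contains $\cR_\tau$, and $\tau_-\ge31/32$.

\begin{theorem}[Proved in Appendix~\ref{app:main}]\label{thm:main}
In the setting of Section~\ref{sec:setting}, let Assumption~\ref{as:model} and
Assumption~\ref{as:pre}(1),\,(3),\,(4) hold. Suppose that $\rho\beta>\tau$, and
put $\theta=\tau$. Then $\Prob(w_0,\dots,w_N\in\cR_\theta)\to1$. Moreover, for
all sufficiently large $d$ and all $0\le T\le N$,
\begin{equation}\label{eq:main}
\E\|w_T-v_*\|^2\le q^T(2-2\theta)
+(1-q^T)\Big(\frac{2\delta G}{\mu}+\frac{2\phi^2}{\mu^2}\Big).
\end{equation}
More generally, without assuming $\rho\beta>\tau$, both conclusions hold for
every constant $\theta\in[\tau_-,\tau]$ with $\theta<\rho\beta$.
\end{theorem}

With $\theta=\tau$, the bound \eqref{eq:main} implies \eqref{eq:claim}. The last
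sentence of the theorem adds nothing to the length of the proof, and it lets us
treat every parameter choice allowed by the printed assumptions.

\begin{corollary}[Proved in Appendix~\ref{app:printed}]\label{cor:printed}
Let Assumptions~\ref{as:model} and~\ref{as:pre} hold as printed.

\noindent(1) If $\rho\beta>\tau$, which is automatic for $\lambda\le1$, then both
conclusions of \cite[Theorem~3.5]{yao} hold.

\noindent(2) If $\rho\beta\le\tau$, then both conclusions of
Theorem~\ref{thm:main} hold with $\theta=\rho\beta-\epsilon$, for every
sufficiently small constant $\epsilon>0$. Neither holds for any constant
$\theta>\rho\beta$.
\end{corollary}

\section{How Scale Invariance Shortens the Proof}

Table~\ref{tab:compare} matches the steps of the earlier proof with their
replacements. There are two sources of savings. First, Lemma~\ref{lem:ray} holds
for steps of every size, and the variance bound for its increment holds on the
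whole sphere. The noise can therefore be bounded before we know where the
trajectory goes. Second, over $N=\alpha d$ steps the factor $q^t$ stays bounded
away from zero. A fixed fraction of the initial margin $\rho\beta-\tau$ thus
survives to the end, and it absorbs both the noise and the contribution of the
failure event. This is why we need neither a rate in \eqref{eq:bbp} nor the
buffer $\epsilon_d$.

\begin{table}[ht]
\centering
\caption{The proof in \cite[Appendix~B]{yao} and the present proof.}
\label{tab:compare}
\begin{tabular}{p{0.53\textwidth}p{0.38\textwidth}}
\toprule
\textbf{Earlier step} & \textbf{Replacement}\\
\midrule
Hessian perturbation through $f'''$, Weyl's inequality, and a separate radial
drift estimate & One scalar expansion using $f'$ and $f''$\\[2pt]
Taylor expansion of the projection under two stopping times &
Lemma~\ref{lem:ray}\\[2pt]
Exit time, truncated oracle, recentering, Hanson--Wright, and truncation bias &
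Not needed\\[2pt]
Azuma--Hoeffding, union bound over time, and Abel summation &
Doob's $L^2$ inequality, used once\\[2pt]
Tail estimates for four events, including the PCA error &
One event of probability $1-o(1)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

Once error is measured by distance to a ray, the pre-training bound
of~\cite{yao} follows much like the textbook analysis of SGD on a strongly
convex function. The resulting bound is slightly stronger. The quantity that
decides whether the trajectory stays in the effective region is the limiting PCA
correlation $\rho\beta$.

\section*{Limitations}

For $\lambda>1$ the printed assumptions allow the boundary case
$\rho\beta=\tau$. There we obtain every threshold slightly below $\tau$ and make
no claim at $\tau$ itself. Like~\cite{yao}, we treat $\alpha d$ steps and take
the orientation of $w_0$ as part of its definition. Both \eqref{eq:claim} and
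\eqref{eq:main} bound the distance to $v_*$, and neither by itself compares the
student's risk with the supervisor's.

\appendix

\section{Theoretical Appendix}

Appendices~\ref{app:pca}--\ref{app:main} prove the main theorem.
Appendices~\ref{app:false} and~\ref{app:printed} concern only the misquoted
constant.

\subsection{Proof of Lemma~\ref{lem:pca}}\label{app:pca}

\begin{proof}
Write $v_*=\pm\rho v+u$ with $u\perp v$ and $\|u\|\le1$. The top sample
eigenvalue is almost surely simple, and the law of the data is invariant under
orthogonal maps fixing $v$. Hence $\E[\hat v\hat v^\top]$, which has trace one,
is a multiple of the identity on $v^\perp$. It follows that
$\E\langle\hat v,u\rangle^2\le1/(d-1)$. By \eqref{eq:bbp},
$\langle w_0,v_*\rangle=|{\pm\rho}\langle\hat v,v\rangle+\langle\hat v,u\rangle|$
tends to $\rho\beta$ in probability.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:force}}\label{app:force}

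\begin{proof}
Since $2\mu\le\E f'(z)^2\le M_1^2$, \eqref{eq:zeta} gives
$\sqrt\Lambda\,\zeta\le1/4$. Let $r=\|w-v_*\|\le\sqrt\Lambda\,\zeta$. Then
\[
m=1-\tfrac12r^2\ge\tfrac78,\qquad w-v_*=a+\tfrac12r^2w,\qquad
\|a\|=r\sqrt{(1+m)/2}\ge mr .
\]
Put $s=(w-v_*)^\top x$, $y=a^\top x$ and $\sigma=\|y\|_{L^2}\ge\|a\|$. We have
$|f(z+s)-f(z)-f'(z)s|\le\frac12M_2s^2$ and $|f'(z+s)-f'(z)|\le M_2|s|$. Together
with $s=y+\frac12r^2w^\top x$, these give
\[
\big(f(z+s)-f(z)\big)f'(z+s)=f'(z)^2y+R,\qquad
|R|\le\tfrac32M_1M_2s^2+\tfrac12M_1^2r^2|w^\top x| .
\]
As $s$ is Gaussian, $\|s^2\|_{L^2}=\sqrt3\,\E s^2\le\sqrt3\,\Lambda r^2$. By
$r\le\sqrt\Lambda\,\zeta$ and \eqref{eq:zeta},
\[
\|R\|_{L^2}\le\tfrac12r^2\big(3\sqrt3M_1M_2\Lambda+M_1^2\sqrt\Lambda\big)
\le\tfrac12r\big(\mu+\tfrac12\mu\big)=\tfrac34\mu r .
\]
Next write $y=kz/\sigma_z+y'$, where $k$ is a constant and $y'$ is a centered
Gaussian independent of $z$. Then
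\[
\E[f'(z)^2y^2]=k^2\,\E[f'(z)^2z^2/\sigma_z^2]+\E[f'(z)^2]\,\E[(y')^2]
\ge2\mu\sigma^2 .
\]
By Cauchy--Schwarz and $mr\le\sigma$,
\[
m\langle\nabla\cL(w),a\rangle=m\,\E\big[f'(z)^2y^2+Ry\big]
\ge\big(2m-\tfrac34\big)\mu\sigma^2\ge\mu\|a\|^2 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Fix $\theta\in[\tau_-,\tau]$ with $\theta<\rho\beta$, and take $d$ large. Write
$V_t,m_t,a_t$ for the values of $V,m,a$ at $w_t$, and set
\[
X_t=-2\eta m_t\langle a_t,g_t\rangle+\eta^2m_t^2\|g_t\|^2,\qquad
V_\infty=\frac{\delta G}{\mu}+\frac{\phi^2}{\mu^2}.
\]
Assumption~\ref{as:pre}(3),\,(4) gives
$V_\infty\le(\frac17+\frac12)(1-\tau)\le1-\theta^2$. Since $\delta$ is bounded
and $N=\alpha d$, we have $0<q<1$ and $q^N\ge\kappa$ for a constant $\kappa>0$.

\medskip\noindent\textbf{Moments.}
The gradient $g_t$ is $x_t$ times a scalar of absolute value at most
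$M_1^2|u^\top x_t|$, where $u=w_t-\vw$ is $\cF_t$-measurable and $\|u\|\le2$. The
Gaussian fourth-moment formula gives
\begin{equation}\label{eq:G}
\E[\|g_t\|^2\mid\cF_t]
\le M_1^4\big(u^\top\Sigma u\,\operatorname{tr}\Sigma+2u^\top\Sigma^2u\big)
\le M_1^4\big(4\Lambda(d+\lambda)+8\Lambda^2\big)\le Gd .
\end{equation}
We always have $|m_t|\le1$ and $\|a_t\|\le1$, and $\E\|x_t\|^8=O(d^4)$. So
Cauchy--Schwarz gives $\E\langle a_t,g_t\rangle^2=O(1)$ and
$\E\|g_t\|^4=O(d^2)$. Hence $\E X_t^2=O(d^{-2})$, uniformly in $t$.

\medskip\noindent\textbf{Drift.}
If $w_t\in\cR_\theta$, then Lemma~\ref{lem:force}, Assumption~\ref{as:model}(3)
and \eqref{eq:G} give
\[
\E[X_t\mid\cF_t]\le-2\eta\mu V_t+2\eta\phi\sqrt{V_t}+\eta\delta G
\le-\eta\mu(V_t-V_\infty),
\]
where we used $2\phi\sqrt{V_t}\le\mu V_t+\phi^2/\mu$. Put
$\xi_t=X_t-\E[X_t\mid\cF_t]$. By Lemma~\ref{lem:ray},
\begin{equation}\label{eq:rec}
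V_{t+1}\le V_t+X_t\le qV_t+(1-q)V_\infty+\xi_t
\qquad\text{whenever }w_t\in\cR_\theta .
\end{equation}

\medskip\noindent\textbf{Confinement.}
The martingale $S_t=\sum_{j<t}q^{-j-1}\xi_j$ satisfies, by Doob's inequality,
\[
\E\max_{t\le N}S_t^2\le4\,\E S_N^2\le4\kappa^{-2}\sum_{j<N}\E X_j^2=O(1/d).
\]
Fix $\theta_1\in(\theta,\rho\beta)$. By Lemma~\ref{lem:pca}, $V_0$ tends in
probability to $1-\rho^2\beta^2<1-\theta_1^2$. Therefore the event
\[
\cE=\{V_0+S_t\le1-\theta_1^2\text{ for all }t\le N\}
\]
has probability tending to one. We claim that on $\cE$, for all $t\le N$,
\begin{equation}\label{eq:path}
V_t\le q^t(V_0+S_t)+(1-q^t)V_\infty .
\end{equation}
At $t=0$ this is an equality. Suppose it holds at $t$. Its right side is a convex
combination of two numbers that are at most $1-\theta^2$, so
$w_t\in\cR_\theta$. If $t<N$, substituting \eqref{eq:path} into \eqref{eq:rec}
gives \eqref{eq:path} at $t+1$. This proves the claim and shows that
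$w_0,\dots,w_N\in\cR_\theta$ on $\cE$.

\medskip\noindent\textbf{Expected error.}
On $\cR_\theta$ we have $\|w-v_*\|^2=\psi(V(w))$, where $\psi(s)=2-2\sqrt{1-s}$.
On $[0,1]$ the function $\psi$ is increasing and convex, and $\psi(s)\le2s$. So
on $\cE$, \eqref{eq:path} gives
\[
\|w_T-v_*\|^2\le q^T\psi(1-\theta_1^2)+(1-q^T)\psi(V_\infty)
\le q^T(2-2\theta_1)+2(1-q^T)V_\infty .
\]
Off $\cE$ the squared distance is at most $4$. Hence
\[
\E\|w_T-v_*\|^2\le q^T(2-2\theta)+2(1-q^T)V_\infty
+\big[4\,\Prob(\cE^c)-2\kappa(\theta_1-\theta)\big].
\]
The bracket does not depend on $T$ and is negative for large $d$. This proves
\eqref{eq:main}.
\end{proof}

\begin{remark}
The proof in~\cite{yao} bounds the failure probability due to fine-tuning noise
by $\exp(-\Omega(\log^2d))$. The theorem does not need a rate, but dropping the
truncation does not lose it. For $p\ge2$, Gaussian moments and Minkowski's
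inequality give $\|\xi_t\|_{L^p}=O(p^2/d)$. Burkholder's inequality,
$\|S_N\|_{L^p}^2\le(p-1)^2\sum_j\|S_{j+1}-S_j\|_{L^p}^2$, then gives
$\|S_N\|_{L^p}=O(p^3d^{-1/2})$. For fixed $\epsilon>0$, take $p$ to be a small
multiple of $d^{1/6}$. Doob's inequality yields
$\Prob(\max_t|S_t|>\epsilon)\le(\|S_N\|_{L^p}/\epsilon)^p\le\exp(-\Omega(d^{1/6}))$.
\end{remark}

\subsection{Proof of Proposition~\ref{prop:false}}\label{app:false}

\begin{proof}
Here $\rho=1$ and $z\sim\mathcal N(0,\Lambda)$. We have
$\E f'(z)=\E\cos z-e^{-\Lambda/2}=0$, and $\E f''(z)=0$ by symmetry. The
derivatives of $f$ are bounded, and $\mu_0>0$ because $f'\ne0$ almost
everywhere. Since $\lambda>1$, we can choose $\alpha$ with
\[
\frac{1+\tau^2}{1-\tau^2}<\alpha\lambda^2<\frac{1+\lambda\tau^2}{1-\tau^2}.
\]
The left inequality is Assumption~\ref{as:pre}(1). It is equivalent to
$(\alpha\lambda^2-1)/(\alpha\lambda^2+1)>\tau^2$, so Assumption~\ref{as:pre}(2)
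holds for small $\epsilon_0$. The right inequality is equivalent to $\beta<\tau$.
Lemma~\ref{lem:pca} now gives $\Prob(w_0\in\cR_\tau)\to0$.

Pairing with a unit vector and applying Cauchy--Schwarz shows that, for unit $w$,
\[
\|\nabla\Lw(w)-\nabla\cL(w)\|\le M_1^2\Lambda\|\vw-v_*\|,\qquad
\|\nabla\Lw(w)\|\le2M_1^2\Lambda .
\]
Place $\vw$ at a small fixed positive distance from $v_*$ and set
$\phi=M_1^2\Lambda\|\vw-v_*\|$. Condition (3) of both assumptions then holds.
Assumption~\ref{as:pre}(4) holds for every small constant $\delta$ and large $d$.

It remains to show that a small step size cannot repair the initialization. Let
$c_t=\langle w_t,w_0\rangle$ and
$W_t=1-c_t^2=\min_{c\in\mathbb R}\|cw_t-w_0\|^2$. As in Lemma~\ref{lem:ray},
$W_{t+1}\le\|c_t(w_t-\eta g_t)-w_0\|^2$. Expanding the square and using
\eqref{eq:G}, which holds on the whole sphere, gives
\[
\E W_{t+1}\le\E W_t+4\eta M_1^2\Lambda+\eta\delta G,
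\qquad\text{so}\qquad
\E W_N\le\alpha\delta(4M_1^2\Lambda+\delta G).
\]
Decomposing $w_N$ along $w_0$ gives
$\langle w_N,v_*\rangle\le\langle w_0,v_*\rangle+\sqrt{W_N}$. Therefore
\[
\liminf_{d\to\infty}\E\|w_N-v_*\|^2
\ge2-2\beta-2\sqrt{\alpha\delta(4M_1^2\Lambda+\delta G)} .
\]
For small $\delta$ this exceeds $2-2\tau$. The right side of \eqref{eq:claim} is
at most $2-2\tau+o(1)$, because $D_\infty\le D_0$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:printed}}\label{app:printed}

\begin{proof}
Let $b=\sqrt{(\alpha\lambda^2-1)/(\alpha\lambda^2+1)}$.
Assumption~\ref{as:pre}(2) gives $\rho b>\tau$. If $\lambda\le1$ then
$\beta\ge b$, so $\rho\beta>\tau$. Part (1) is Theorem~\ref{thm:main} with
$\theta=\tau$.

In part (2) we must have $\lambda>1$, and then
\[
1-\beta\le1-\beta^2=\frac{\Lambda}{\alpha\lambda^2+\lambda}
\le\frac{\Lambda}{\alpha\lambda^2+1}=\frac\Lambda2(1-b^2)\le\Lambda(1-b).
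\]
Hence $1-\rho\beta=(1-\rho)+\rho(1-\beta)\le\Lambda(1-\rho b)<\Lambda(1-\tau)$.
Thus $\tau_-<\rho\beta\le\tau$, and Theorem~\ref{thm:main} applies with
$\theta=\rho\beta-\epsilon$ for small $\epsilon>0$. For $\theta>\rho\beta$,
Lemma~\ref{lem:pca} shows that both conclusions already fail at time $0$.
\end{proof}

\end{document}
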